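# Private Sparse Regression with Infinite-Variance Features: A Tight Computational Sample Exponent under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $s$-sparse linear regression in $d$ dimensions when each feature has only a bounded $(1+v)$-th moment, $v\in(0,1]$, and the design satisfies a small-ball condition on the usual restricted eigenvalue cone. In exponential time, $\widetilde O(s/\epsilon)$ samples suffice to recover the parameter up to the noise level with $\epsilon$-differential privacy (DP). We determine the corresponding exponent of $s$ for polynomial time. First, we give a polynomial-time $(\epsilon,\delta)$-DP algorithm that reaches the noise level in $\ell_1$-norm from $\widetilde O(s^{\frac{1+v}{2v}}/\epsilon)$ samples. Our main result shows that this exponent cannot be lowered, even without privacy and without noise. Under the randomized Exponential Time Hypothesis (ETH), for every $v<1$ and $\eta>0$, no polynomial-time algorithm attains relative error $1/2$ from $s^{\frac{1+v}{2v}-\eta}$ samples, even when $\log d\le s^\eta$. The resulting computational–statistical gap rests on a worst-case hypothesis, is tight in the exponent of $s$, and exceeds every fixed polynomial as $v\to0$.

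## 1 Introduction

Sparse learning is the standard way to fit a model that has more features than samples. In applications such as genomics and finance the data are both sensitive and heavy-tailed. This has led to a line of work on Differential Privacy (DP) [Dwork *et al.*, 2006] under moment assumptions [Wang *et al.*, 2020; Kamath *et al.*, 2022; Hu *et al.*, 2022].

[Tao *et al.*, 2022] took this line below the second moment. They assume that each coordinate of the gradient has a bounded $(1+v)$-th moment, and their excess risk bound for private sparse learning becomes small at about $s^{\frac{1+2v}{2v}}/\epsilon$ samples. The exponent diverges as $v\to0$. One of their motivating examples is a linear model whose features have $1+v$ moments. However, their analysis also needs restricted smoothness. The curvature of such a model along coordinate $j$ scales with $x_j^2$, so smoothness does not follow from the moment bound.

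The example also raises a more basic issue. For exhaustive search, heavy-tailed features are harmless: under a small-ball condition, $O(s\log d)$ noiseless samples determine an $s$-sparse vector with no moment assumption at all [Lecué and Mendelson, 2017]. A diverging exponent in regression therefore has no statistical explanation. This leads to the following question.

*How many samples does an efficient learner, private or not, need for sparse regression when the features have infinite variance? Must the exponent of $s$ diverge as the tails get heavier?*

We answer it for designs that satisfy a small-ball condition on the restricted eigenvalue cone (Assumption 1). Throughout, we write
$$\nu=\frac{1+v}{2v}.$$

- As a benchmark, we record that an exponential-time $\epsilon$-DP estimator reaches the noise level from $\widetilde O(s/\epsilon)$ samples (Theorem 1).
- We give a polynomial-time $(\epsilon,\delta)$-DP algorithm that reaches the noise level in $\ell_1$-norm from $\widetilde O(s^{\nu}/\epsilon)$ samples (Theorem 2). It needs no smoothness or upper eigenvalue condition.
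- Our main result is a matching lower bound (Theorem 3). Under randomized ETH, for $v<1$ and any $\eta>0$, no algorithm running in time $d^{O(s^{1-\eta})}$ succeeds from $s^{\nu-\eta}$ samples. This holds for non-private algorithms, noiseless responses and arbitrary output vectors, on instances with $\log d\le s^{\eta}$.

Under randomized ETH, the polynomial-time exponent is thus exactly $\nu$, while exponent $1$ suffices in exponential time. For example, with $1.1$ moments the sample sizes are about $s^{5.5}$ and $s$. All proofs are in the Appendix.

## 2 Related Work

Private convex optimization with heavy-tailed gradients has been studied in [Wang *et al.*, 2020; Kamath *et al.*, 2022]. Near-optimal rates under two or more moments of the gradient norm are in [Asi *et al.*, 2024; Lowy, 2026]. Private sparse regression with heavy tails is treated in [Hu *et al.*, 2022; Tian *et al.*, 2025; Chang *et al.*, 2026], for features with finite variance. Without privacy, [Lecué and Mendelson, 2017] show that basis pursuit has optimal sample size when the features have about $\log d$ moments, and can fail with fewer. Their negative result concerns that one algorithm.

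Worst-case hardness of sparse regression is known for poorly conditioned fixed designs [Zhang *et al.*, 2014; Foster *et al.*, 2015; Gupte *et al.*, 2024; Lin *et al.*, 2026]. For random designs, there is average-case evidence of an $s$ versus $s^2$ gap when the covariance is ill-conditioned [Kelner *et al.*, 2024; Buhai *et al.*, 2024] or the data are corrupted [Brennan and Bresler, 2020]. [Blanc *et al.*, 2025] derive time–sample tradeoffs from worst-case assumptions for specially constructed concept classes. Our instances are uncorrupted, and their small-ball constant is absolute. We know of no earlier tight polynomial sample threshold for sparse regression that follows from a worst-case hypothesis. Remarks 1 and 3 credit the techniques we use.

## 3 Preliminaries

**Definition 1 (Differential Privacy [Dwork *et al.*, 2006]).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in Y)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in Y)+\delta$ for all events $Y$ and all datasets $X,X'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

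For $u\in\mathbb R^d$ and $T\subseteq[d]$, let $u_T$ be $u$ with the entries outside $T$ set to zero. Let $\mathbf 1_T$ be the indicator vector of $T$.

**Definition 2 (Restricted Eigenvalue Cone [Bickel *et al.*, 2009]).** $\mathcal C_s$ is the set of $u\in\mathbb R^d$ such that $\|u_{T^c}\|_1\le3\|u_T\|_1$ for some $T$ with $|T|\le2s$.

**Assumption 1.** The samples are i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. For known $s$, $v\in(0,1]$, $\kappa\ge1$ and $R,\sigma>0$:

1. $\mathbb E|x_j|^{1+v}\le1$ for every $j\in[d]$.
2. $\mathbb P(|\langle x,u\rangle|\ge\|u\|_2/\kappa)\ge1/\kappa$ for every $u\in\mathcal C_s$.
3. $\mathbb E|y-\langle x,w^*\rangle|\le\sigma$, where $\|w^*\|_0\le s$ and $\|w^*\|_1\le R$.

The second condition is the small-ball form of the restricted eigenvalue condition. The third determines $w^*$ only up to order $\sigma$ in $\ell_2$ and $\sigma\sqrt s$ in $\ell_1$, even for Gaussian features. We call this accuracy the noise level. Constants in $O(\cdot)$ may depend on $v$ and $\kappa$. The notation $\widetilde O(\cdot)$ also hides logarithms of $d$, $R/\sigma$, $1/\delta$ and the inverse failure probability.

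**Definition 3 (Randomized ETH [Impagliazzo *et al.*, 2001]).** There is $c>0$ such that no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

**Lemma 1 ([Impagliazzo *et al.*, 2001; Calabro *et al.*, 2008]).** Under randomized ETH, no randomized $2^{o(N)}$-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF with $N$ clauses.

Indeed, by the sparsification lemma of the first reference, such an algorithm would solve Unique 3-SAT in subexponential time. By the second reference, the same would then hold for 3-SAT.

## 4 Private Sparse Regression without Computational Constraints

We begin with the statistical benchmark. It combines the small-ball method with the exponential mechanism [McSherry and Talwar, 2007] in a routine way.

**Theorem 1.** For $0<\epsilon\le1$ and $0<\xi<1$ there is an $\epsilon$-DP estimator with the following guarantee under Assumption 1. From
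$$n=O\left(\frac{s\log\big(d(2+R/\sigma)\big)+\log(1/\xi)}{\epsilon}\right)$$
samples it returns an $s$-sparse $\widehat w$ such that, with probability at least $1-\xi$, $\|\widehat w-w^*\|_2=O(\sigma)$ and $\|\widehat w-w^*\|_1=O(\sigma\sqrt s)$.

This estimator searches over all supports. The next two sections determine the cost of avoiding that search.

## 5 Polynomial-time Private Sparse Regression with Heavy-tailed Features

Our algorithm repeatedly halves a bound on the $\ell_1$-distance to $w^*$. Each halving runs a private Frank–Wolfe method on a penalized Huber loss with clipped features. Standard composition would charge every sample the full clipping level in every iteration. We instead charge a sample for its own value on the selected coordinate, and retire it when its budget is spent. Few samples retire, and the small-ball condition tolerates their loss.

Set
$$\theta=\frac1{100\kappa\sqrt s},\quad \lambda=\frac{\theta}{40\kappa},\quad \tau=\Big(\frac{100}\lambda\Big)^{1/v},\quad T=\Big\lceil\frac{16\tau}\theta\Big\rceil,\quad \beta=\frac{\epsilon}{4\tau(2+\log\frac1\delta)}.$$
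Let $\psi(z)=z^2/(2\theta)$ for $|z|\le\theta$, and $\psi(z)=|z|-\theta/2$ otherwise. Let $\mathcal E$ consist of $0$ and the $2d$ signed standard basis vectors. Let $\mathrm{clip}_\tau$ project each coordinate onto $[-\tau,\tau]$.

**Algorithm 1** DP Frank–Wolfe with Retirement

**Input:** samples $\{(x_i,y_i)\}_{i=1}^m$, an $s$-sparse center $w^0$, a radius $R'$.

1. Set $\widetilde x_i=\mathrm{clip}_\tau(x_i)$ and $\widetilde y_i=\mathrm{clip}_\tau\big((y_i-\langle x_i,w^0\rangle)/R'\big)$.
2. Set $\Delta_0=0$ and $\mathrm{pen}(\Delta)=\sum_{j\notin\mathrm{supp}(w^0)}|\Delta_j|$.
3. For $t=0,\dots,T-1$:
   - Let $I_t=\{i:\sum_{t'<t}\langle\widetilde x_i,e_{t'}\rangle^2\le\tau^2\}$ and $F_t(\Delta)=\frac1m\sum_{i\in I_t}\psi(\widetilde y_i-\langle\widetilde x_i,\Delta\rangle)$.
   - Draw $e_t\in\mathcal E$ with probability proportional to $\exp\big(-\beta m[\langle\nabla F_t(\Delta_t),e\rangle+\lambda\,\mathrm{pen}(e)]\big)$.
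   - Set $\Delta_{t+1}=(1-\gamma_t)\Delta_t+\gamma_te_t$, where $\gamma_t=2/(t+2)$.
4. **Return** $w^0+R'\Delta_T$, keeping only its $s$ entries of largest magnitude.

**Algorithm 2** DP Sparse Regression

1. Set $w=0$ and $R'=R$. Split the data into $J=\lceil\log_2(2+R/\sigma)\rceil$ equal parts.
2. While $R'\ge\sigma\tau^v$: replace $w$ by the output of Algorithm 1 on a fresh part with center $w$ and radius $R'$, then halve $R'$.
3. **Return** $\widehat w=w$.

**Theorem 2.** For $0<\epsilon\le1$ and $0<\delta,\xi\le1/2$, Algorithm 2 is $(\epsilon,\delta)$-DP and uses $O(nds^\nu)$ arithmetic operations. Under Assumption 1,
$$n=O\left(\frac{s^{\frac{1+v}{2v}}\,J\log\frac{dJ}\xi\,\log\frac1\delta}{\epsilon}\right)$$
samples suffice for $\|\widehat w-w^*\|_1=O(\sigma\sqrt s)$ to hold with probability at least $1-\xi$.

**Remark 1.** The exponent is smaller by $1/2$ than the one suggested by Theorem 10 of [Tao *et al.*, 2022], which concerns general losses under different assumptions. Private Frank–Wolfe is due to [Talwar *et al.*, 2015], and shrinking $\ell_1$-balls appear in [Agarwal *et al.*, 2012]. Charging individuals and then removing them is an idea from [Gupta *et al.*, 2010; Feldman and Zrnic, 2021; Kaplan *et al.*, 2021].

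## 6 Computational Lower Bound for Sparse Regression with Heavy-tailed Features

**Theorem 3 (Main Lower Bound).** Assume randomized ETH, and fix $v\in(0,1)$ and $\eta\in(0,1)$. Consider the distributions that satisfy Assumption 1 with $\kappa=25$ and have
$$y=\langle x,w^*\rangle,\qquad w^*\in\{0,1\}^d,\qquad\|w^*\|_0=s,\qquad\log d\le s^\eta .$$
No randomized algorithm that uses $n\le s^{\frac{1+v}{2v}-\eta}$ samples and runs in time $2^{O(s)}$ can, for every such distribution and with probability at least $2/3$, output $\widehat w\in\mathbb R^d$ satisfying at least one of
$$\|\widehat w-w^*\|_1\le\tfrac12\|w^*\|_1,\qquad\|\widehat w-w^*\|_2\le\tfrac12\|w^*\|_2,\qquad\mathbb E|y-\langle x,\widehat w\rangle|\le\|w^*\|_2.\tag{1}$$
In particular, this rules out time $\mathrm{poly}(n,d)$ and time $d^{O(s^{1-\eta})}$.

Applying the guarantee of Theorem 2 with $R=s$ and $\sigma=1$ gives the first condition in (1) for large $s$. Since $\eta$ is arbitrary, we obtain the following.

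**Corollary 1.** Assume randomized ETH, and fix $v\in(0,1)$ and $\kappa\ge25$. Consider the exponents $a$ for which a polynomial-time algorithm attains $\ell_1$-error $O(\sigma\sqrt s)$ with probability $2/3$ from $\widetilde O(s^a)$ samples under Assumption 1. Their infimum is $\frac{1+v}{2v}$, both without privacy and under $(\epsilon,\delta)$-DP with fixed $\epsilon\in(0,1]$ and $\delta>0$.

**Remark 2.** Tightness refers to the exponent of $s$. We make no claim about the optimal dependence on $\epsilon$. The reduction allows $d$ to be superpolynomial in $s$, and it establishes the small-ball condition on $\mathcal C_s$ only. We do not settle the case $d=\mathrm{poly}(s)$, or the case of a small-ball condition on all of $\mathbb R^d$.

The proof has two parts. The first encodes a satisfying assignment as a sparse kernel vector of a matrix, in such a way that every sparse vector that is nearly in the kernel is close to a multiple of it. For a set $U$ of columns, let $\Gamma(U)$ be the set of rows in which some column of $U$ is nonzero.

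**Theorem 4.** Fix $\gamma\in(0,1)$ and $C\ge1$. There are constants $c,C_1>0$ and an algorithm that maps each 3-CNF with $N$ clauses, $N$ large, to a $\{0,\pm1\}$-matrix $H$. Its $d$ columns are divided into $s$ blocks and have $D$ nonzero entries each. The parameters satisfy $N^c\le s\le N^{1-c}$ and $D,\log d\le s^\gamma$, and the running time is $2^{O(s^\gamma)}$. If the formula is uniquely satisfiable, there is a set $S$ with one column in each block such that:

(a) $H\mathbf 1_S=0$.

(b) Given one column from each block, at least $s/4$ of which lie in $S$, the satisfying assignment can be found in time $2^{O(s)}$.

(c) Let $k\in[s,s^C]$ be an integer and $u\in\mathbb R^d$. There is a set $U$ of at most $C_1k$ columns, containing $S$ and the positions of the $k$ largest entries of $|u|$ outside $S$, such that
$$\min_{a\in\mathbb R}\|u_U-a\mathbf 1_S\|_1\le\frac{\|(Hu)_{\Gamma(U)}\|_1}{cD}+\frac{\|u\|_1}{1000}.$$

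The second part builds a design for $w^*=\mathbf 1_S$. Combinations of the rows of $H$ have response $0$, and the all-ones vector has response $s$. Both can be simulated without knowing $S$. These measurements do not satisfy the small-ball condition, because a dense vector can imitate $\mathbf 1_S$.

Heavy tails repair this. Take independent spikes of probability about $1/k$ and height about $k^{1/(1+v)}$. They usually miss $S$, while a dense imitation feels their mean, which is about $k^{-v/(1+v)}$ per coordinate. This separates the two as required when $sk^{-v/(1+v)}\ge\sqrt s$, that is, when $k\le s^\nu$. With $n\ll k$ samples, fewer than $s$ spikes land on $S$ in total, and the reduction can enumerate their effect on the responses.

**Remark 3.** The arithmetization in Theorem 4 follows the PCP literature [Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008]. We use the tensor code test of [Viderman, 2015] and the expansion of multiplicity codes proved by [Kalev and Ta-Shma, 2022]. The transport argument in Lemma 9 is in the spirit of the near-coverings of [Dinur and Meshulam, 2022]. The tail estimate in (c) adapts [Berinde *et al.*, 2008].

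## A Some Useful Results

**Lemma 2 (Chernoff Bound).** The average of $m$ i.i.d. variables in $[0,b]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $\exp(-m\mu/(3b))$.

**Lemma 3.** Let $m\le d$, and let $G\in\mathbb R^{m\times d}$ have i.i.d. uniform entries $\pm1/\sqrt m$. Let $k_0=\lfloor c_0m/\log d\rfloor\ge1$, where $c_0>0$ is a small absolute constant. With probability $1-2e^{-\Omega(m)}$, every $u\in\mathbb R^d$ satisfies
$$\|Gu\|_2\ge\tfrac34\|u\|_2-2\|u\|_1/\sqrt{k_0}.$$

*Proof.* By [Baraniuk *et al.*, 2008], with that probability $\frac34\|z\|_2\le\|Gz\|_2\le\frac54\|z\|_2$ for all $k_0$-sparse $z$. Split $u$ into blocks of $k_0$ entries in decreasing order of magnitude. The $\ell_2$-norms of all blocks but the first sum to at most $\|u\|_1/\sqrt{k_0}$. Apply the triangle inequality. □

**Lemma 4 (Tensor Test).** Let $\mathsf C$ be a linear code of relative distance at least $1/2$, and let $r\ge3$. The relative distance of a word from $\mathsf C^{\otimes r}$ is at most $O_r(1)$ times the average relative distance from $\mathsf C^{\otimes2}$ of its restrictions to axis-parallel two-dimensional planes.

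This follows by applying [Viderman, 2015, Theorem 3.2], the corresponding statement for hyperplanes, $r-2$ times.

The next lemma is the expansion theorem of [Kalev and Ta-Shma, 2022] in the form we need. We include a proof along their lines.

**Lemma 5.** Let $Q$ be prime, and let $W$ be a set of at most $K$ polynomials over $\mathbb F_Q$ of degree less than $b$. Suppose that $E:=b(t+2)(QK)^{1/(t+2)}<Q$. Then each $f\in W$ can be given at most $E$ *exceptional* points with the following property. If $f\ne g$ and $z$ is exceptional for neither, then $(f(z),\dots,f^{(t)}(z))\ne(g(z),\dots,g^{(t)}(z))$.

*Proof.* By counting monomials, some nonzero $\Psi_0(Z,Y_0,\dots,Y_t)$ with individual degrees at most $(QK)^{1/(t+2)}$ vanishes at all tuples $(z,f(z),\dots,f^{(t)}(z))$ with $f\in W$ and $z\in\mathbb F_Q$. Write $\Psi[f]=\Psi(Z,f,\dots,f^{(t)})$. Since $\deg\Psi_0[f]\le E<Q$, we have $\Psi_0[f]\equiv0$ for $f\in W$.

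Let $\Psi_{j+1}$ be the derivative of $\Psi_j$ with respect to the highest-indexed $Y$-variable that occurs in it. All degrees are below $Q$, so this chain consists of nonzero polynomials and ends with a polynomial in $Z$ alone. Let $j(f)$ be the least $j$ with $\Psi_{j+1}[f]\not\equiv0$. Declare the roots of $\Psi_{j(f)+1}[f]$ exceptional for $f$.

Suppose that the tuples of $f$ and $g$ agree at a point $z$ that is exceptional for neither. If $j(f)<j(g)$, then $\Psi_{j(f)+1}$ is nonzero at the tuple of $f$ and zero at that of $g$, which is impossible. By symmetry, $j(f)=j(g)=j$.

Let $Y_l$ be the highest variable of $\Psi_j$. Differentiating $\Psi_j[f]\equiv0$ exactly $i\ge1$ times expresses $\Psi_{j+1}[f]\cdot f^{(l+i)}$ as a fixed polynomial in $Z,f,\dots,f^{(l+i-1)}$. The same identity holds for $g$. By induction, all derivatives of $f$ and $g$ agree at $z$. Their degrees are below $Q$, so $f=g$. □

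## B Omitted Proofs in Section 4

*Proof of Theorem 1.* Let $\mathcal N$ be a set of $s$-sparse vectors that forms a $\sigma$-net in $\ell_1$ of $\{w:\|w\|_0\le s,\|w\|_1\le R\}$, with $|\mathcal N|\le d^s(1+2R/\sigma)^s$. Let $L(w)$ be the fraction of samples with $|y_i-\langle x_i,w\rangle|\ge16\kappa\sigma$. Select $w\in\mathcal N$ with probability proportional to $\exp(-\epsilon nL(w)/2)$. This is the exponential mechanism, so it is $\epsilon$-DP.

The net point nearest to $w^*$ has expected absolute residual at most $2\sigma$. Hence $\mathbb EL\le1/(8\kappa)$ there.

Call $w\in\mathcal N$ far if $\|w-w^*\|_2\ge24\kappa^2\sigma$. For such $w$ we have $w-w^*\in\mathcal C_s$, so $|\langle x,w-w^*\rangle|\ge24\kappa\sigma$ with probability at least $1/\kappa$. The noise exceeds $8\kappa\sigma$ in magnitude with probability at most $1/(8\kappa)$. Hence $\mathbb EL(w)\ge7/(8\kappa)$.

By Hoeffding's inequality, with probability $1-\xi/2$ every $L(w)$ is within $1/(8\kappa)$ of its mean. A far point is then selected with probability at most $|\mathcal N|e^{-\epsilon n/(4\kappa)}\le\xi/2$. The $\ell_1$-bound follows because the error is $2s$-sparse. □

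## C Omitted Proofs in Section 5

*Proof of Theorem 2.* Note that $\tau^{1+v}$ and $T$ are $O(s^\nu)$, and that $\tau^{-v}=\lambda/100=\theta/(4000\kappa)$. Each iteration costs $O(md)$ operations, which gives the running time.

**Privacy.** The calls use disjoint data, so it suffices to treat Algorithm 1. Let $P,P'$ be the laws of $(e_0,\dots,e_{T-1})$ on two neighboring datasets. Given the past selections, whether a record is in $I_t$ depends on that record alone. So the exponents at step $t$ differ by a function $b_t(e)$ that involves only the two differing records.

We have $|\psi'|\le1$, and a record accumulates $\sum_t\langle\widetilde x_i,e_t\rangle^2\le2\tau^2$ over the steps at which it is in $I_t$. Hence, along every transcript,
$$|b_t(\cdot)|\le2\beta\tau,\qquad\sum_tb_t(e_t)^2\le8\beta^2\tau^2 .$$
Let $\mathbb E'_t$ denote conditional expectation under $P'$ at step $t$. Then $P/P'=\prod_te^{b_t(e_t)}/\mathbb E'_te^{b_t}$.

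Put $\alpha=1/(4\beta\tau)=(2+\log\frac1\delta)/\epsilon$. The inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$ and Jensen's inequality give
$$\mathbb E'_te^{\alpha b_t-\alpha^2b_t^2}\le1+\alpha\mathbb E'_tb_t\le(\mathbb E'_te^{b_t})^\alpha .$$
Iterating, $\mathbb E_{P'}[(P/P')^\alpha e^{-\alpha^2\sum_tb_t(e_t)^2}]\le1$. Thus $\mathbb E_{P'}(P/P')^\alpha\le e^{1/2}$. By Markov's inequality, the event $P/P'>e^\epsilon$ has $P$-probability at most $e^{1/2-(\alpha-1)\epsilon}\le\delta$. This proves $(\epsilon,\delta)$-DP.

**Utility.** It suffices to show that if $\|w^*-w^0\|_1\le R'$ and $R'\ge\sigma\tau^v$, then Algorithm 1 has error at most $R'/2$ with probability $1-\xi/J$. The final error is then below $\sigma\tau^v=O(\sigma\sqrt s)$.

Let $\Delta^*=(w^*-w^0)/R'$. Suppose that $m\ge C'\tau^{1+v}\log\frac{dJ}\xi\log\frac1\delta/\epsilon$ for a large constant $C'$. With probability $1-\xi/J$, all of the following hold.

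1. $\max_j\frac1m\sum_i\widetilde x_{ij}^2\le2\tau^{1-v}$.
2. $F^*:=\frac1m\sum_{i=1}^m|\widetilde y_i-\langle\widetilde x_i,\Delta^*\rangle|\le4\tau^{-v}$.
3. Every $e_t$ minimizes $\langle\nabla F_t(\Delta_t),e\rangle+\lambda\,\mathrm{pen}(e)$ over $\mathcal E$ up to $\tau^{-v}$.
4. For all $\|u\|_1\le2$, the fraction of samples with $|\langle\widetilde x_i,u\rangle|\ge2\theta$ is at least $\mathbb P(|\langle\widetilde x,u\rangle|\ge3\theta)-\frac1{4\kappa}$.

Item 1 follows from Lemma 2, since $\mathbb E\widetilde x_j^2\le\tau^{1-v}$.

For item 2, note that $\mathbb E|x_j-\widetilde x_j|\le\tau^{-v}$. Clipping the response only moves it closer to $\langle\widetilde x_i,\Delta^*\rangle\in[-\tau,\tau]$. So each summand lies in $[0,2\tau]$ and has mean at most $\sigma/R'+\tau^{-v}\le2\tau^{-v}$, and Lemma 2 applies.

Item 3 fails with probability at most $T(2d+1)e^{-\beta m\tau^{-v}}$.

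For item 4, use a $(1/\theta)$-Lipschitz function lying between the two indicators. By symmetrization, contraction and Bernstein's maximal inequality, its expected uniform deviation over $\|u\|_1\le2$ is
$$O\left(\frac1\theta\Big(\sqrt{\frac{\tau^{1-v}\log 2d}m}+\frac{\tau\log 2d}m\Big)\right)\le\frac1{8\kappa}.$$
The bounded differences inequality then gives item 4.

Assume items 1–4, and define
$$\Phi_t=F_t(\Delta_t)+\lambda\,\mathrm{pen}(\Delta_t)-F^*-\lambda\,\mathrm{pen}(\Delta^*)-\tau^{-v}.$$
We have $F_{t+1}\le F_t$ pointwise and $F_t(\Delta^*)\le F^*$. The vector $\Delta^*$ is a convex combination of points of $\mathcal E$ whose average penalty is $\mathrm{pen}(\Delta^*)$. By item 1, $\frac1m\sum_i\langle\widetilde x_i,e_t-\Delta_t\rangle^2\le8\tau^{1-v}$. Since $\psi'$ is $(1/\theta)$-Lipschitz, item 3 and convexity give
$$\Phi_{t+1}\le(1-\gamma_t)\Phi_t+4\gamma_t^2\tau^{1-v}/\theta .$$
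By induction, $\Phi_T\le16\tau^{1-v}/(\theta(T+2))\le\tau^{-v}$. Therefore
$$F_T(\Delta_T)+\lambda\,\mathrm{pen}(\Delta_T)\le\lambda\,\mathrm{pen}(\Delta^*)+\lambda/8.\tag{2}$$

Let $u=\Delta_T-\Delta^*$, and suppose that $\|u\|_1>1/4$. With $U=\mathrm{supp}(w^*)\cup\mathrm{supp}(w^0)$, inequality (2) gives $\|u_{U^c}\|_1\le\|u_U\|_1+1/8$. Hence $\|u\|_1\le4\|u_U\|_1$. So $u\in\mathcal C_s$ and $\|u\|_2\ge1/(16\sqrt{2s})\ge4\kappa\theta$. The small-ball condition and Markov's inequality yield
$$\mathbb P(|\langle\widetilde x,u\rangle|\ge3\theta)\ge\frac1\kappa-\frac{2\tau^{-v}}\theta\ge\frac3{4\kappa}.$$
By item 4, at least a $1/(2\kappa)$ fraction of the samples have $|\langle\widetilde x_i,u\rangle|\ge2\theta$.

Each such sample falls into one of three groups.

- It lies outside $I_T$. By item 1, this fraction is at most $2T\tau^{1-v}/\tau^2\le0.016/\kappa$.
- Its absolute residual at $\Delta^*$ is at least $\theta$. By item 2, this fraction is at most $0.001/\kappa$.
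- It lies in $I_T$ and its absolute residual at $\Delta_T$ is at least $\theta$. By (2), this fraction is at most $(9\lambda/8)/(\theta/2)<0.06/\kappa$.

These fractions sum to less than $1/(2\kappa)$, a contradiction. Thus $\|w^0+R'\Delta_T-w^*\|_1\le R'/4$. Passing to the best $s$-sparse approximation at most doubles this distance. □

## D Omitted Proofs in Section 6

### D.1 Construction of the Matrix

Fix an integer $r\ge2+3/\gamma$. Let $h=3\lceil N^{1/r}\rceil$, let $Q=\Theta(h^{1+1/r})$ be a prime, and let $\mathbb F=\mathbb F_Q$. Lines and planes in $\mathbb F^r$ are always axis-parallel, and planes are two-dimensional. Put
$$s=\binom r2Q^{r-2},\qquad D=2(r-2)Q,\qquad k_{\max}=s^{C+1}.$$
Thus $s$ is the number of planes, and $h^{r-2}\le s=O(N^{1-1/r})$.

In D.1 and D.2, constants may depend on $r$ and $C$, and $N$ is large. The construction applies to any formula, and its analysis assumes unique satisfiability. We often use the Schwartz–Zippel lemma in this form: a polynomial of total degree $O(h)=o(Q)$ that vanishes on a constant fraction of the points is zero.

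**Lemma 6.** There is a constant $L$ with the following property. Let $\mathcal V$ be the space of $L$-tuples of polynomials in $\mathbb F[Z_1,\dots,Z_r]$ with individual degrees less than $4h$. In polynomial time we can attach to each line a polynomial-time test on the restriction of a tuple to that line, such that:

1. Some $P^*\in\mathcal V$ passes all tests, and the satisfying assignment can be read from $P^*$.
2. No other member of $\mathcal V$ passes on at least half of the lines in every direction.

*Proof.* Let $\Lambda=\{0,\dots,h-1\}\subset\mathbb F$. Divide $\Lambda^r$ into consecutive triples in direction $1$. Give each clause a triple, with one point for each of its literals. Let $\pi$ be the permutation of $\Lambda^r$ that cycles through the occurrences of each variable and fixes the unused points.

By König's edge-coloring theorem, a permutation of $\Lambda\times\Lambda^{r-1}$ is a product of three permutations that change only the first, the second and the first factor, respectively. Recursing on the middle one, we obtain in polynomial time $\pi=\pi_1\circ\dots\circ\pi_{2r-1}$, where each $\pi_j$ changes only one fixed coordinate.

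Consider tables $T_0,\dots,T_{2r-1}:\Lambda^r\to\mathbb F$ and the following families of equations, each indexed by $z\in\Lambda^r$.

- $T_0(z)^2=T_0(z)$.
- $T_0(z)=0$ if $z$ is unused. Otherwise, the cubic equation stating that the variable values $T_0$ on the triple of $z$ satisfy its clause.
- For each $j\ge1$, $T_j(z)=T_{j-1}(\pi_jz)$.
- $T_{2r-1}(z)=T_0(z)$.

Their solutions correspond bijectively to satisfying assignments. Identify each table with its interpolating polynomial of individual degrees less than $h$.

Write $z^{i\to a}$ for $z$ with coordinate $i$ replaced by $a$. Each family has a direction $i$ such that its equation at $z$ is a polynomial of degree at most $3$ in the quantities $T_j(z^{i\to a})$, $a\in\Lambda$. Interpolate the coefficients of this polynomial as functions of $z$. This gives a polynomial $\Phi(Z)$ of individual degrees less than $4h$, and the family holds if and only if $\Phi$ vanishes on $\Lambda^r$.

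Let $g(X)=\prod_{a\in\Lambda}(X-a)$. By successive division, $\Phi$ vanishes on $\Lambda^r$ if and only if
$$\Phi=\sum_{l=1}^rg(Z_l)V_l,\qquad\deg_{Z_j}V_l<h\ \text{ for } j<l,\tag{3}$$
for some $V_l$ of individual degrees less than $4h$. The $V_l$ are unique: $V_1$ is the quotient of $\Phi$ by $g(Z_1)$, $V_2$ is the quotient of the remainder by $g(Z_2)$, and so on.

The tuple consists of all the $T_j$ and, for each family, all the $V_l$. The test on a line in direction $i$ checks the required degree bounds in $Z_i$. It also checks identity (3) on that line for each family of direction $i$. Both checks involve only values on the line. By Schwartz–Zippel, a tuple that passes on half of the lines in every direction satisfies all degree bounds and identities globally. Exactly one tuple does so. □

**Labels.** Fix a constant $t$ with $(Qk_{\max})^{1/(t+2)}\le h^{1/(2r)}$. For $P\in\mathcal V$, let $\mathcal JP$ be the vector-valued function
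$$z\mapsto\big(\partial^\alpha P(z)\big)_{\alpha\in\{0,\dots,t\}^r}.$$
It has $O(1)$ components. A *label* on a point, line or plane $B$ is the restriction to $B$ of $\mathcal JP$ for some $P\in\mathcal V$. A plane label is *valid* if its $\alpha=0$ part passes the test on every line in the plane.

**The matrix.** The columns of $H$ are the pairs $(A,a)$, where $A$ is a plane and $a$ is a valid label on $A$. The blocks correspond to the planes. Two distinct planes are *adjacent* if they share a line, so each plane has $D$ neighbors.

For each adjacent pair $\{A,A'\}$, ordered arbitrarily, and each label $b$ on the common line $\ell$, there is a row
$$(Hu)_{A,A',b}=\sum_{a:\,a|_\ell=b}u_{A,a}-\sum_{a':\,a'|_\ell=b}u_{A',a'}.$$
We call the two sums the *sides* of the row. Each column occurs in exactly $D$ rows.

Let $S=\{(A,\mathcal JP^*|_A)\}_A$. The labels on a plane form a linear space of dimension $O(h^2)$, so $H$ can be written down in time $2^{O(h^2\log h)}$. Since $h^3\le s^\gamma$, the size bounds of Theorem 4 hold. Part (a) is immediate.

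For part (b), try every set of at least $s/4$ planes. Solve the linear system for a $P\in\mathcal V$ that matches the given labels on those planes, and check the resulting assignment. Such a set covers at least a quarter of $\mathbb F^r$. So when all its labels come from $S$, the only solution is $P^*$.

### D.2 Proof of Theorem 4(c)

**Lemma 7.** There is $\epsilon_0=o(1)$ with the following property. Let $B$ be a line or plane, $i$ one of its directions, and $W$ a set of at most $k_{\max}$ labels on $B$. Each $a\in W$ can be given at most $\epsilon_0Q$ exceptional slices $B\cap\{z_i=\text{const}\}$, so that distinct labels differ on every slice that is exceptional for neither.

*Proof.* Restrict the components of a label that have $\alpha_i=0$ to all lines of $B$ in direction $i$. This gives a vector of univariate polynomials of degree less than $4h$, which determines the label. The restriction of the label to a slice determines the derivatives of orders $0,\dots,t$ of these polynomials at the corresponding point.

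A uniformly random $\mathbb F$-linear combination of the entries separates two distinct vectors with probability at least $1-1/Q$. Since $k_{\max}=Q^{O(1)}$, some $O(1)$ combinations separate all pairs in $W$. Apply Lemma 5 to the image of $W$ under each combination, and take the union of the exceptional sets. It has size $O(h^{1+1/(2r)})=o(Q)$. □

We may assume that $\epsilon_0\ge4h/Q$. Lemma 7 has two consequences.

**Lemma 8.**

1. If $W$ is a set of at most $k_{\max}$ labels on a line or plane $B$, then $\mathbb E_{z\in B}|\{a(z):a\in W\}|\ge(1-2\epsilon_0)|W|$.
2. If $W$ is a set of at most $k_{\max}$ columns, we can mark at most $\epsilon_0D$ nonzero entries in each column of $W$ so that every side of every row contains at most one unmarked entry from $W$.

*Proof.* For the first claim, apply Lemma 7 once or twice. For the second, apply it to each plane in both directions, and mark the entries whose line is exceptional. □

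Call a row *unmatched* for a set $W$ of columns if exactly one of its sides contains a column of $W$. The next lemma is the core of the construction.

**Lemma 9.** There is a constant $c_1>0$ such that every set $W$ of at most $k_{\max}$ columns, disjoint from $S$, has at least $c_1D|W|$ unmatched rows.

*Proof.* Let $W\ne\emptyset$ have $\mu D|W|$ unmatched rows. Put $\omega=\mu+\epsilon_0$ and $\bar n=|W|/s$. We derive a contradiction when $\omega$ is below a small constant.

For a point, line or plane $B$, define
$$W_B=\{a|_B:(A,a)\in W,\ A\supseteq B\}.$$
For a random adjacent pair $A,A'$ with common line $\ell$, the restrictions of $W_A$ and $W_{A'}$ to $\ell$ have a symmetric difference of expected size $2\mu\bar n$.

*Step 1: most point labels extend uniquely.* For a line or plane $B\ni z$, let $\mathrm{im}(B,z)$ be the image of the evaluation map $W_B\to W_z$. Define
$$\mathrm{def}(z)=\sum_{B\ni z}\Big(|W_B|-|\mathrm{im}(B,z)|\Big)+\sum_{B\ni z}\Big(|W_z|-|\mathrm{im}(B,z)|\Big).$$
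Each sum has $O(1)$ terms. For uniform $z$, the first has mean $O(\epsilon_0\bar n)$ by Lemma 8(1).

For the second sum, suppose that $b\in W_z$ is missing from some image. Then it is missing from the image of some plane through $z$, and it is present in the image of another. The planes through $z$ are connected under adjacency. So $b$ is the value at $z$ of a member of the above symmetric difference for some adjacent pair through $z$. The second sum therefore has mean $O(\mu\bar n)$. Using Lemma 8(1) once more,
$$\mathbb E_z\,\mathrm{def}(z)=O(\omega\bar n),\qquad\mathbb E_z|W_z|\ge\bar n/2.\tag{4}$$

Call $b\in W_z$ *good* if it has exactly one preimage in $W_B$ for every line and plane $B\ni z$, and *bad* otherwise. There are at most $\mathrm{def}(z)$ bad labels at $z$. For each $B\ni z$, at most $2\,\mathrm{def}(z)$ members of $W_B$ take a bad value at $z$.

*Step 2: transport.* Let $z,z'$ lie on a line $\ell$. To *transport* a good label from $z$ to $z'$ along $\ell$, take its unique preimage in $W_\ell$ and evaluate it at $z'$. Distinct good labels have distinct preimages. If their transports are good, the transports are distinct too.

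For $o,z\in\mathbb F^r$, each ordering of the coordinates gives a path of $r$ steps from $o$ to $z$, which replaces one coordinate at a time. For $b\in W_o$, call $(o,b,z)$ *regular* if the transport of $b$ along each of the $r!$ paths meets only good labels.

Along a fixed path, the number of $b$ that first become bad at a given vertex $z'$ is at most $2\,\mathrm{def}(z')$, by the injectivity just noted. For independent uniform $o,z$, every vertex of every path is uniform. By (4), we can therefore fix $(o,b)$ so that $(o,b,z)$ is regular for a $1-O(\omega)$ fraction of the points $z$. Call these points regular.

For regular $z$, all paths give the same label. To see this, consider two consecutive steps, which span a plane $A$. Let $a\in W_A$ be the unique preimage of the good label at their starting point. The restrictions of $a$ to the two lines are the unique line preimages used by the transport. So the two steps, in either order, produce the value of $a$ at their endpoint. Swaps of consecutive steps connect all orderings.

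Let $f(z)$ be this common label, and define $f$ arbitrarily at the other points.

*Step 3: $f$ agrees with labels from $W$.* Let $A$ be a plane that contains a regular point. Use an ordering in which the two directions of $A$ come last. The first $r-2$ steps are the same for all $z\in A$. They end at a point of $A$ with a good label. Let $a_A\in W_A$ be its preimage. As in Step 2, $f(z)=a_A(z)$ for all regular $z\in A$. Hence
$$\mathbb P_{A,\,z\in A}\big(a_A\text{ is undefined or }f(z)\ne a_A(z)\big)=O(\omega).$$

*Step 4: decoding.* Apply Lemma 4 to each of the $O(1)$ components of $f$, with the Reed–Solomon code of degree less than $4h$. We obtain a polynomial map $F=(F_\alpha)_\alpha$, with individual degrees less than $4h$, that agrees with $f$ on a $1-O(\omega)$ fraction of the points.

For a $1-O(\omega)$ fraction of the planes, $F$ and $a_A$ then agree on at least half of $A$, so $F|_A=a_A$. For small $\omega$, these planes include at least half of each parallel class.

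On those that have direction $i$, we have $F_{\alpha+e_i}=\partial_iF_\alpha$ whenever $\alpha_i<t$, because $a_A$ is a label. By Schwartz–Zippel, this identity holds everywhere. So $F=\mathcal JP$ with $P=F_0\in\mathcal V$. The labels $a_A$ are valid, so $P$ passes the tests on at least half of the lines in every direction. Lemma 6 gives $P=P^*$. Thus $(A,a_A)\in W\cap S$ for some plane $A$, a contradiction. □

**Lemma 10.** There is a constant $c_2>0$ such that every $u$ with at most $k_{\max}$ nonzero entries outside $S$ satisfies
$$\|Hu\|_1\ge c_2D\min_a\|u-a\mathbf 1_S\|_1.$$

*Proof.* Let $W=\mathrm{supp}(u)\setminus S$. For each side of a row, define its *leader* to be the largest $|u_j|$ among the columns $j\in W$ on that side, or $0$ if there are none. By Lemma 8(2), the remaining entries on all sides have total magnitude at most $\epsilon_0D\|u_W\|_1$.

The absolute difference of the two leaders of a row is the measure of the set of $\vartheta>0$ for which the row is unmatched for $\{j\in W:|u_j|>\vartheta\}$. Integrating Lemma 9 over $\vartheta$ gives
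$$\|Hu_W\|_1\ge(c_1-\epsilon_0)D\|u_W\|_1 .$$

Next, $\|Hu_S\|_1$ is the sum, over the edges of the adjacency graph of planes, of the absolute differences of $u_S$. Translations and coordinate permutations act transitively on these edges. Planes through a common point are at distance at most $2$, so the diameter is at most $2r+2$. Route all pairs of planes along shortest paths and average over the symmetries. All edges then carry the same load, which gives
$$\|Hu_S\|_1\ge\frac D{4r+4}\min_a\|u_S-a\mathbf 1_S\|_1 .$$

Finally, two distinct labels on a plane agree on fewer than $4h$ lines in each direction. So a column outside $S$ has at most $\epsilon_0D$ nonzero entries in $\Gamma(S)$. Consequently,
$$\|Hu\|_1\ge\|Hu_S\|_1+\|Hu_W\|_1-2\epsilon_0D\|u_W\|_1 .$$
Combining the three displays proves the lemma. □

*Proof of Theorem 4(c).* Let $L_0=\lceil6000/c_2\rceil$ and $k_j=kL_0^j$. For large $N$ we have $k_{L_0}\le k_{\max}$. Rank the columns outside $S$ by decreasing magnitude in $u$. For some $0\le j<L_0$, the ranks in $(k_j,k_{j+1}]$ carry $\ell_1$-mass at most $\|u\|_1/L_0$.

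Let $U$ consist of $S$ and the first $k_j$ ranks. Then $|U|=O(k)$ and $|\Gamma(U)|\le2Dk_j$.

Divide the ranks beyond $k_{j+1}$ into consecutive groups of at most $k_{j+1}$ columns, all full except possibly the last. By Lemma 8(2), each group has at most
$$2|\Gamma(U)|+\epsilon_0Dk_{j+1}\le(4/L_0+\epsilon_0)Dk_{j+1}$$
nonzero entries in the rows $\Gamma(U)$. Each magnitude in a group is at most the average magnitude of the $k_{j+1}$ ranks preceding the group. Summing over the groups and adding the ranks in $(k_j,k_{j+1}]$ gives
$$\|Hu_U\|_1\le\|(Hu)_{\Gamma(U)}\|_1+(5/L_0+\epsilon_0)D\|u\|_1 .$$
For large $N$, $5/L_0+\epsilon_0\le c_2/1000$. Applying Lemma 10 to $u_U$ finishes the proof. □

### D.3 Proof of Theorem 3

Increasing $v$ shrinks the class of distributions. By increasing $v$ slightly and decreasing $\eta$, we may assume that both are rational and that $\nu-\eta>1$.

Given a uniquely satisfiable formula with $N$ clauses, apply Theorem 4 with $C=\nu$ and $\gamma=\eta/(8\nu)$. Set
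$$w^*=\mathbf 1_S,\qquad k=\lceil s^{\nu-\eta/2}\rceil .$$
Let $\rho$ be a power of two in $[10^4/k,\,2\cdot10^4/k)$. For $n\le s^{\nu-\eta}$, we have
$$s\rho=o(1),\qquad n\rho=o(1),\qquad(kD)^{\frac1{2\nu}}=o\big(\sqrt{s/\log d}\big).\tag{5}$$

**The design.** Let $m\in[s/4,s]$ be a power of four. Draw $G\in\mathbb R^{m\times d}$ as in Lemma 3, and condition on the conclusion of that lemma, which has probability $1-o(1)$. Let $K=\Theta(kD)$ be a power of two with $K\ge C_1kD$.

The vector $x$ has one of four types, each with probability $1/4$, and $y=\langle x,w^*\rangle$.

1. $x=G^\top g$, where $g$ is uniform in $\{\pm1\}^m$.
2. $x=H^\top\zeta/(DM_1)$. The $\zeta_i$ are i.i.d. and symmetric, with $|\zeta_i|\in\{1,2,4,\dots,K\}$ and $\mathbb P(|\zeta_i|\ge2^j)=2^{-j}$ for $1\le 2^j\le K$. Since $\mathbb E|\zeta_i|^{1+v}=O(K^v)$, we can take an integer $M_1=O(K^{1/(2\nu)})$ with $M_1^{1+v}\ge\mathbb E|\zeta_i|^{1+v}$.
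3. $x=\mathbf 1$, the all-ones vector.
4. $x=M_2B$, where the $B_j$ are i.i.d. Bernoulli$(\rho)$ and $M_2=\lfloor\rho^{-1/(1+v)}\rfloor$.

Each type satisfies $\mathbb E|x_j|^{1+v}\le1$. For type 1 this holds because the variance is $1$, and for type 2 by Minkowski's inequality. Note that $M_2\rho=\Omega(k^{-1/(2\nu)})$.

**The small-ball condition.** Let $u\in\mathcal C_s$ with $\|u\|_1=1$. We show that some type gives $|\langle x,u\rangle|\ge\|u\|_2/4$ with probability at least $3/16$. Since $3/64>1/25$, this verifies Assumption 1 with $\kappa=25$.

*Case 1: $\|u\|_2\ge8/\sqrt{k_0}$,* where $k_0=\Theta(s/\log d)$ is as in Lemma 3. Then $\|Gu\|_2\ge\|u\|_2/2$. By the Paley–Zygmund inequality, $|\langle g,Gu\rangle|\ge\|Gu\|_2/2$ with probability at least $3/16$.

In the remaining cases $\|u\|_2=O(\sqrt{\log d/s})$. By (5), it suffices to obtain $|\langle x,u\rangle|=\Omega((kD)^{-1/(2\nu)})$. Let $U$ be the set given by Theorem 4(c).

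*Case 2: $\|(Hu)_{\Gamma(U)}\|_1\ge cD/1000$.* Put $\vartheta=cD/5000$ and $z=Hu$. Since $|\Gamma(U)|\le K$, the entries with $|z_i|\ge\vartheta/K$ have total magnitude at least $4\vartheta$. Each of them satisfies
$$\mathbb P(|\zeta_iz_i|\ge\vartheta)\ge\min\{1,|z_i|/(2\vartheta)\}.$$
Hence $\max_i|\zeta_iz_i|\ge\vartheta$ with probability at least $1-e^{-2}$. By Lévy's inequality for symmetric summands, $|\langle\zeta,z\rangle|\ge\vartheta$ with probability at least $0.4$. On that event, type 2 gives $|\langle x,u\rangle|=\Omega(1/M_1)$, as required.

*Case 3: $|\langle\mathbf 1,u\rangle|\ge0.1$.* Type 3 suffices.

*Case 4: none of the above.* Theorem 4(c) gives $\|u_U-a\mathbf 1_S\|_1\le0.002$ for some $a$. Since $u\in\mathcal C_s$ and $k\ge2s$, we have $\|u_U\|_1\ge1/4$. It follows that $|\langle\mathbf 1,u_U\rangle|\ge0.246$. Therefore
$$|\langle\mathbf 1,u_{U^c}\rangle|\ge0.14,\qquad\|u_{U^c}\|_\infty\le1/k,\qquad\|u_{U\setminus S}\|_1\le0.002 .$$
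We split $\langle B,u\rangle$ into three parts.

- The part on $U^c$ has mean of magnitude at least $0.14\rho$ and variance at most $\rho/k\le10^{-4}\rho^2$. By Chebyshev's inequality, its magnitude is at least $0.09\rho$ with probability at least $0.96$.
- By Markov's inequality, the part on $U\setminus S$ has magnitude at most $0.04\rho$ with probability at least $0.95$.
- The part on $S$ is zero with probability at least $1-s\rho=1-o(1)$.

So type 4 gives $|\langle x,u\rangle|\ge0.05M_2\rho=\Omega(k^{-1/(2\nu)})$ with probability at least $1/2$. This completes the verification of Assumption 1.

**An accurate output reveals the assignment.** Given $\widehat w$, select in each block a column on which $\widehat w$ is largest. Let $T$ be the union of $S$ and the selected columns, and put $u=\widehat w-w^*$. Each block whose selected column is not in $S$ contributes at least $1$ to $\|u_T\|_1$.

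Suppose that there are more than $3s/4$ such blocks. Then $\|u\|_1>s/2$, and $\|u\|_2\ge(3s/4)/\sqrt{2s}>\sqrt s/2$. Moreover, with $B'$ an independent copy of $B$,
$$\mathbb E|\langle B,u\rangle|\ge\tfrac12\mathbb E|\langle B-B',u\rangle|\ge\tfrac12\mathbb E|\langle B-B',u_T\rangle|\ge\tfrac12\rho\|u_T\|_1 .$$
The second step is Jensen's inequality. The third keeps only the events on which exactly one coordinate of $B-B'$ in $T$ is nonzero, and uses $s\rho=o(1)$. Thus $\mathbb E|\langle x,u\rangle|=\Omega(sk^{-1/(2\nu)})$, which exceeds $\sqrt s$ by (5).

All three conditions in (1) then fail. So if any of them holds, at least $s/4$ selected columns lie in $S$, and Theorem 4(b) recovers the assignment.

**Simulating the samples.** Suppose that an algorithm as in Theorem 3 exists. The reduction draws $G$ and $x_1,\dots,x_n$, none of which requires knowing $S$. All entries are rationals of $O(\log s)$ bits.

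The responses of types 2 and 3 are $0$ and $s$. The others are determined by two pieces of information.

- The vector $\sqrt m\,G\mathbf 1_S\in\{-s,\dots,s\}^m$, which has at most $(2s+1)^s$ possible values.
- The nonnegative integers $\langle B,\mathbf 1_S\rangle$ for the samples of type 4. Their sum has mean at most $ns\rho=o(s)$, so it is at most $s$ with probability $1-o(1)$. There are at most $(n+1)^s$ such lists.

The reduction enumerates all possibilities. For each one it runs the algorithm up to its time limit, decodes the output using Theorem 4(b), and checks the resulting assignment against the formula.

With probability $1-o(1)$, the true responses are among the possibilities. In the run that uses them, the input is the actual i.i.d. sample from the design. The reduction therefore finds the satisfying assignment with probability at least $2/3-o(1)$.

Its running time is $2^{O(s\log s)}$. Since $s\le N^{1-c}$, this is $2^{o(N)}$, which contradicts Lemma 1. □
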